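# A Quadratic Law for Worst-Case Transfer from Noiseless Sources with a Shared Feature Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels for a target task are scarce, a learner can borrow labels from related source tasks. We ask how many labels are needed to approach the *transfer distance*, the target excess risk of the best source hypothesis. We study noiseless binary tasks that share a feature distribution and are labeled by a class of VC dimension $d$. Suppose that task $j$ supplies $n_j$ labels and lies within a known transfer distance $\Delta_j$ of the target. For $\epsilon\le 1/2$, put

$$\Psi=\sum_j (\epsilon-\Delta_j)_+^2\left(\frac{n_j}{d\epsilon}+\frac{n_j^2}{d^2}\right).$$

If $\Psi$ exceeds a universal constant, a randomized improper learner has expected target error at most $\epsilon$, for every class. If $\Psi$ is below another constant and $d$ is large, there is a class whose minimax error is at least $(1-2^{-\Omega(d)})\epsilon$. For ReLU networks with 15 hidden units and $N$ sources, the same converse holds with the factor $1-O(\sqrt{(N+1)/d})$. Apart from these factors in the error, the required sample sizes are thus determined up to a universal constant. In the worst case, the worth of a large source is quadratic in its size.

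## 1 Introduction

Accurate classifiers need many labels, and a new task seldom has them. Transfer learning makes up the shortfall with data from related tasks. How should the size of a source be weighed against its distance from the target? Are many small sources as good as one large source?

The paper *Fundamental Limits of Transfer Learning in Binary Classifications*, cited below as [FL], measures the distance of a source by the target excess risk of its best hypothesis. Given $n_T$ target samples and sources of sizes $n_j$ at distances $\Delta_j$, it proves a minimax lower bound of order

$$\Big(\frac{n_T}{d}+\sum_{j=1}^N\frac{n_j}{d+n_j\Delta_j}\Big)^{-1/2}.\tag{1.1}$$

How far can this be improved? Over all distributions the answer is degenerate: a source at distance zero can be arbitrarily uninformative, and the true rate is $\sqrt{d/n_T}$ (Remark 1). We therefore study sources that are informative. We take the tasks to be noiseless, as [FL] does for the target when evaluating its bound, and to share a feature distribution.

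In this model, unlimited data from a source at distance $\Delta$ gives error at most $\Delta$. We want to know how much data gives error $\Delta+\gamma$. A bound that loses a constant factor in the error cannot answer this when $\gamma\ll\Delta$.

Our contributions are as follows.

- We prove a lower bound for arbitrary source sizes and known distances. It holds for one class of each large VC dimension and loses only a factor $1-2^{-\Omega(d)}$ in the error. A version for the 15-unit networks used in [FL] loses a factor $1-O(\sqrt{(N+1)/d})$.
- We give a randomized improper learner that matches these bounds in expected error, for every class, using a constant factor more data.
- We find that $N$ sources of size $n\ge d/\Delta$ at distance $\Delta$ leave a worst-case error of $\Delta+\Theta(d/(n\sqrt N))$. Here $\Delta\le1/4$, there is no target data, and the second term is at least $2^{-\Omega(d)}\Delta$. Instances supported on a shattered set, the kind used in [FL], can force at most $\Delta+d/(Nn)$ in this model.

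## 2 Prior Works

Our model is that of Crammer et al. (2008). They bound the error of pooled empirical risk minimization by twice the average distance plus a uniform convergence term. Ben-David et al. (2010) and Mansour et al. (2021) analyze weighted combinations of sources under discrepancy measures. Hanneke & Kpotufe (2019; 2024) give minimax rates for one source.

For many sources, Hanneke & Kpotufe (2022) find the minimax rate up to logarithms when all tasks share an optimal classifier. That paper, Hanneke & Xu (2026) and Chakraborty & Maity (2026) also study the cost of not knowing which sources are good. Our sources have different optimal classifiers, and their distances are known.

The closest upper bound is due to Blanc (2026). Using a connection with multiaccuracy, he shows that randomized hypotheses reach error $\Delta+\gamma$ under label corruption of rate $\Delta$, from $\tilde O(d/\gamma^4)$ samples. Klivans et al. (2026) study computationally efficient learners in this framework. The coefficient one on $\Delta$ is therefore not new. Our analysis needs $O(d(\Delta+\gamma)/\gamma^2)$ samples, and fewer when the sources are large. Blanc's guarantee is stronger in other respects: it holds with high probability, allows adaptive corruption and is oracle-efficient. To our knowledge, the quadratic term in $\Psi$ and the matching lower bounds are new.

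We borrow several techniques. Our learner combines minimum distance estimation (Yatracos, 1985), the transductive reduction of Haussler et al. (1994), and the use of a fitted model as a control variate (see Angelopoulos et al., 2023). The lower bounds use second moment arguments of the "all-or-nothing" type (Reeves et al., 2019). The Gaussian slabs in Section 6.3 come from the symmetric perceptron (Aubin et al., 2019).

## 3 Problem Formulation

Let $\mathcal H\subseteq\{0,1\}^\chi$ have VC dimension at most $d$, where $d\geq 1$, and satisfy the usual measurability conditions. There are $N+1$ tasks, and task $0$ is the target. Task $j$ supplies $n_j$ examples from a distribution $\mathbb P_j$ under which $x\sim\mu$ and $y=h_j(x)$. The distribution $\mu$ and the hypotheses $h_j\in\mathcal H$ are unknown, and all examples are independent. We allow $n_0=n_T$ to be zero and assume $n_j\ge1$ for the sources.

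**Definition 1** *(Transfer distance, [FL]) The transfer distance $\rho(\mathbb P_j,\mathbb P_0)$ is the target excess risk of the best hypothesis for $\mathbb P_j$. In our model it equals $\mu(h_j\ne h_0)$.*

**Definition 2** *(Minimax risk) Fix $\Delta_0=0$ and $\Delta_1,\dots,\Delta_N\ge0$. Define*

$$R_{\mathcal H}=\inf_{\hat h}\ \sup\ \mathbb E\,\mu(\hat h\ne h_0).$$

*The supremum is over $\mu$ and $h_0,\dots,h_N\in\mathcal H$ with $\mu(h_j\ne h_0)\le\Delta_j$. The learner knows the $\Delta_j$ and the task of each example. It may be randomized and may output a classifier outside $\mathcal H$.*

For $0<\epsilon\le1/2$, write $\delta_j=(\epsilon-\Delta_j)_+$ and

$$\Psi_d(\epsilon)=\sum_{j=0}^N\frac{n_j\delta_j^2}{d\epsilon}+\sum_{j=0}^N\Big(\frac{n_j\delta_j}{d}\Big)^2.\tag{3.1}$$

**Remark 1** *(Why the sources must be restricted)* Given any target, form a source by keeping each label with probability $\theta>0$ and otherwise replacing it by a fair coin. The risk minimizers do not change, so $\rho=0$. As $\theta\to0$, the source sample becomes unlabeled data. The standard agnostic lower bound already allows a known marginal. Hence, for $n_T\ge d$, the minimax excess risk over the full family in [FL] is $\Theta(\sqrt{d/n_T})$, whatever the source sizes and distances. Similarly, a noiseless source with an unrestricted marginal can put almost all its mass on one point.

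## 4 Main Results

Throughout, $c$, $C$ and $d_0$ are positive universal constants, which we have not optimized. Each theorem holds for all $N$, all sample sizes, all distances and all $\epsilon\in(0,1/2]$.

**Theorem 1** *For every $d\ge d_0$ there is a class $\mathcal H$ of VC dimension at most $d$, depending only on $d$, such that*

$$\Psi_d(\epsilon)\le c\quad\Longrightarrow\quad R_{\mathcal H}\ge(1-2^{-cd})\,\epsilon.$$

The class consists of unions of two affine subspaces over $\mathbb F_2$. The same obstruction appears in small neural networks.

**Theorem 2** *Let $\mathcal H$ be the class of networks on $\mathbb R^r$ with one hidden layer of 15 ReLU units, biases and a thresholded output. Let $d$ be its VC dimension and suppose $r\ge d_0$. Then*

$$\Psi_d(\epsilon)\le c\quad\Longrightarrow\quad R_{\mathcal H}\ge\Big(1-C\sqrt{(N+1)/d}\Big)\,\epsilon.$$

The next result shows how little room these bounds leave.

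**Theorem 3** *For every class $\mathcal H$ of VC dimension at most $d$,*

$$\Psi_d(\epsilon)\ge C\quad\Longrightarrow\quad R_{\mathcal H}\le\epsilon.$$

**Remark 2** *(Sharpness)* Multiplying all sample sizes by $\lambda\ge1$ multiplies $\Psi_d$ by at least $\lambda$. Suppose that sizes $(n_j)$ give error below $(1-2^{-cd})\epsilon$ on the class of Theorem 1. Then sizes $(\lceil C/c\rceil n_j)$ give error at most $\epsilon$ on every class of VC dimension at most $d$. The distances are not rescaled and no logarithm is lost.

**Remark 3** *(One source)* For $N=1$, the threshold $\Psi_d\asymp1$ is equivalent to $n_T\epsilon+n_1(\epsilon-\Delta_1)_+\asymp d$. Without a source we recover the realizable sample size $d/\epsilon$.

**Corollary 1** *(Equal sources) Suppose that $n_T=0$ and that each source has size $n$ and distance bound $\Delta\le1/4$, with $Nn\ge d$. Put*

$$\gamma_*=\frac d{Nn}+\min\Big\{\sqrt{\frac{\Delta d}{Nn}},\ \frac{d}{n\sqrt N}\Big\}.$$

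*There are universal constants $c',C'>0$ such that $R_{\mathcal H}\le\Delta+C'\gamma_*$ for every class of VC dimension at most $d$, while the conclusions of Theorems 1 and 2 hold with $\epsilon=\Delta+c'\gamma_*$.*

Thus $R_{\mathcal H}-\Delta\asymp\gamma_*$ for the class of Theorem 1 when $\gamma_*\gg2^{-cd}\Delta$. The same holds for the networks when $N\ll d$ and $\gamma_*\gg\Delta\sqrt{N/d}$.

**Remark 4** *(Splitting a label budget)* One source with $m$ labels has error $\Delta+O(d/m)$. Now spread these labels over $N$ sources with the same distance bound. In the range just described, the worst-case excess over $\Delta$ grows like $\sqrt N\,d/m$ until it reaches $\sqrt{\Delta d/m}$. Expression (1.1) moves in the opposite direction. Its summands are concave in $n_j$, whereas those of (3.1) are convex.

**Remark 5** *(Shattered sets are easier)* Suppose that $\mu$ is supported on at most $d$ points. Pool the $m$ examples from tasks with $\delta_j>0$. At a test point $x$, copy the label of a uniformly chosen pooled example located at $x$, if there is one. The features are i.i.d., so the chosen index is uniform over the pool. The expected error is therefore at most

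$$\frac1m\sum_{j:\delta_j>0}n_j\Delta_j+\sum_x\mu(x)(1-\mu(x))^m\le\epsilon-\frac1m\Big(\sum_jn_j\delta_j-d\Big).$$

So $\sum_j n_j\delta_j\ge d$ suffices for such instances. In particular, Theorem 1 cannot hold for every class, and no construction on a shattered set can prove it.

## 5 Proof Outline

For the lower bounds, the target is a random set $T$ covering half of a region of mass about $2\epsilon$. A source must beat a constant classifier by about $\delta_j$. It does so by copying $T$ on a small random set $B_j$. On its own this would reveal too much, since every positive example would lie in $T$. We therefore hide these examples among those of a larger random set $A_j$ and use

$$h_j=\mathbf 1_{A_j\cup(B_j\cap T)}.$$

A set drawn from a class of dimension $d$ can look random until about $d$ of its points have been sampled. So $A_j$ can have mass of order $v_j=\min\{\epsilon,d/n_j\}$. The source then leaks about $n_j\delta_j^2/v_j$ nats, and the target remains unpredictable while the total leak is a small multiple of $d$. This is the condition $\Psi_d\le c$.

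For the upper bound, we fit a pilot classifier whose error on source $j$ is $O(v_j)$. Subtracting it reduces the variance of that source's contribution to $O(v_j)$ per example. We then label fresh points so that they reproduce the corrected correlations with every $h\in\mathcal H$. The only empirical process result needed is the following.

**Proposition 1** *(Consequence of Dudley, 1978) There is a universal $C_0\ge1$ with the following property. If $\mathcal H$ has VC dimension at most $d$, then for all $x_1,\dots,x_m\in\chi$, all $b\in\mathbb R^m$ and independent uniform signs $\sigma_i$,*

$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_i\sigma_ib_i\big(1-2h(x_i)\big)\Big|\le C_0\sqrt d\,\|b\|_2.$$

This is the entropy integral combined with the uniform $L_2$ covering bound for VC classes, applied to the measure with weights $b_i^2/\|b\|_2^2$.

## 6 Appendix

### 6.1 A construction common to both lower bounds

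Let $D$ be a sufficiently large integer, let $0<\tau\le1/8$, and assume that

$$\Psi_D(\epsilon)\le10^{-7}.\tag{6.1}$$

In both applications $D\le d=O(D)$. Since $\Psi_D\le(d/D)^2\Psi_d$, condition (6.1) follows from $\Psi_d(\epsilon)\le c$.

Features have three independent blocks, each with a law $\nu$ specified later. There is also a special point $\star$, at which all our hypotheses take the same fixed value $y_\star$. Put

$$M=2(1-\tau)\epsilon,\qquad\mu=M\,\nu^{\otimes3}+(1-M)\,\mathrm{Dirac}_\star .$$

The target is $h_0=\mathbf 1_T$, where $T$ depends on the first block and has $\nu$-measure $1/2$. Write $t_j=\delta_j/\epsilon$ and divide the tasks into three groups.

**Far tasks** ($t_j<\tau$). Take $h_j\equiv y_\star$. Its distance from the target is $(1-\tau)\epsilon<\Delta_j$.

**Near tasks** ($t_j>1/8$, including the target). Take $h_j=h_0$.

**Middle tasks** ($\tau\le t_j\le1/8$). Let $s_j$ be the power of two in $[2t_j,4t_j)$, so that $2\tau\le s_j\le1/4$. Let $p_j$ be the largest power of two not exceeding $\min\{1/2,\,D/(300n_j\epsilon)\}$. By (6.1),

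$$n_j\epsilon s_j\le4n_j\delta_j\le4\sqrt{10^{-7}}\,D\le D/300,$$

so $s_j\le p_j$. Let $A_j$ depend on the second block and have $\nu$-measure $p_j$. Let $B_j$ depend on the third block and have $\nu$-measure $s_j$. Take $h_j=\mathbf 1_{A_j\cup(B_j\cap T)}$.

**Verifying the distance.** Since $s_j(1-p_j)\ge t_j$,

$$\mu(h_j\ne h_0)=\frac M2\big[p_j+(1-p_j)(1-s_j)\big]\le(1-\tau)\epsilon(1-t_j)<\Delta_j .$$

Away from $\star$, the label of a middle task has mean

$$\pi_j=p_j+(1-p_j)s_j/2,\qquad p_j\le\pi_j\le\min\{3p_j/2,\ 5/8\}.\tag{6.2}$$

**Information budget.** We have $1\le64t_j^2$ for near tasks. For middle tasks, $s_j^2\le16t_j^2$ and $1/p_j\le2+600n_j\epsilon/D$. Hence

$$\Lambda:=\sum_{\rm near}n_j\epsilon+\sum_{\rm middle}n_j\epsilon\,\frac{s_j^2}{p_j}\le9600\,D\,\Psi_D(\epsilon)\le\frac D{1000}.\tag{6.3}$$

In both proofs we draw $T$ and all the $A_j,B_j$ independently and bound the Bayes risk from below. We write $k_j$ for the number of examples of task $j$ that are not at $\star$.

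### 6.2 Proof of Theorem 1

Take $D=\lfloor d/40\rfloor$, $\tau=2^{-D/40}$ and $y_\star=0$, and let $\nu$ be uniform on $\mathbb F_2^D$. The domain is $\mathbb F_2^{3D}\cup\{\star\}$. The class $\mathcal H$ consists of unions of two affine subspaces of $\mathbb F_2^{3D}$, either of which may be empty.

A set shattered by affine subspaces is affinely independent, so it has at most $V=3D+1$ points. By Sauer's lemma, a set of size $k\ge V$ shattered by $\mathcal H$ satisfies $2^k\le(ek/V)^{2V}$. Thus $k<10V\le d$.

Let $T=\{\langle w,x^{(1)}\rangle=1\}$, where $w$ is uniform on $\mathbb F_2^D\setminus\{0\}$. Let $A_j$ and $B_j$ be uniformly random affine subspaces of their blocks with the prescribed measures. Their codimensions lie between $1$ and $D/40$.

**Lemma 1** *Let $1\le a\le D/8$, $p=2^{-a}$ and $kp\le D/24$. Let $x_1,\dots,x_k$ be i.i.d. uniform in $\mathbb F_2^D$, and let $A$ be an independent uniform affine subspace of codimension $a$. Replacing the labels $\mathbf 1_A(x_i)$ by fresh Bernoulli$(p)$ coins changes the law of the labeled sample by at most $2\cdot2^{-D/5}$ in total variation.*

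*Proof.* In both experiments the labels are i.i.d. Bernoulli$(p)$. In the first they are also independent of $A$, because every $A$ has measure $p$. The number $K$ of ones has mean at most $D/24$, so Chernoff's bound gives $\Pr(K>D/4)\le2^{-D/4}$.

Condition on a label vector with $K\le D/4$. Let $L$ be the density of the points in the first experiment with respect to the uniform law. For an independent copy $A'$, put $\theta=\nu(A\cap A')$. Then

$$\mathbb E_{\rm unif}L^2=\mathbb E_{A,A'}\Big(\frac\theta{p^2}\Big)^K\Big(\frac{1-2p+\theta}{(1-p)^2}\Big)^{k-K}.$$

Let $U,U'$ be the $a$-dimensional spaces of linear forms that are constant on $A,A'$, and let $\ell=\dim(U\cap U')$. If $\ell=0$, then $\theta=p^2$ and the integrand is $1$. In general $\theta\le2^\ell p^2\le p$, so the integrand is at most $2^{\ell K}(1-p)^{-k}\le2^{\ell K}4^{kp}$.

The space $U$ contains at most $2^{ai}$ linearly independent $i$-tuples. Each lies in $U'$ with probability at most $2^{-(D-a)i}$. Hence $\Pr(\ell\ge i)\le2^{-3Di/4}$, and

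$$\mathbb E_{\rm unif}L^2-1\le2^{D/12}\sum_{i\ge1}2^{-Di/2}\le2\cdot2^{-5D/12}.$$

The conditional total variation distance is at most half the square root of this, hence at most $2^{-D/5}$. Adding $\Pr(K>D/4)$ proves the lemma. ∎

**Reduction to independent noise.** Append a test point $x\sim\nu^{\otimes3}$, with label $\mathbf 1_T(x)$, to the data. In the *ideal experiment*, each training example's memberships in $A_j$ and $B_j$ are replaced by fresh coins of biases $p_j$ and $s_j$.

For a middle task put $b=D/(24p_j)\ge D/12$. Then $\mathbb Ek_j\le2n_j\epsilon\le b/6$, so for large $D$

$$\Pr(k_j>b)\le(e\,\mathbb Ek_j/b)^b\le2^{-D/12}\,\mathbb Ek_j .$$

Condition on $w$, on which examples are at $\star$, and on the first blocks. Whenever $1\le k_j\le b$, apply Lemma 1 to the second and third blocks of task $j$. We have $\Pr(k_j\ge1)\le\mathbb Ek_j$, and $\sum_{\rm middle}n_j\epsilon\le D\Psi_D(\epsilon)/\tau^2$. The total variation distance between the real and ideal experiments is therefore at most

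$$\sum_{\rm middle}\mathbb Ek_j\,\big(4\cdot2^{-D/5}+2^{-D/12}\big)\le\frac{D\,2^{-D/12}}{\tau^2}=\tau D\,2^{-D/120}\le\frac\tau4 .$$

**Second moment bound.** Put $f_w=2\cdot\mathbf 1_T-1$. These functions are orthonormal under $\nu$. In the ideal experiment the examples are independent given $w$, and away from $\star$,

$$\Pr(y=1\mid x)=\pi_j+\beta_jf_w(x).$$

Here $\beta_j=(1-p_j)s_j/2$ for middle tasks, and $\pi_j=\beta_j=1/2$ for near tasks and the test point. The far tasks do not depend on $w$.

Let the *null experiment* set every $\beta_j$ to zero. Relative to it, an example away from $\star$ has likelihood ratio

$$1+\beta_jf_w(x)\frac{y-\pi_j}{\pi_j(1-\pi_j)}.$$

Let $L_w$ be the full likelihood ratio. Orthonormality gives $\mathbb E_{\rm null}L_wL_{w'}=1$ for $w\ne w'$. By (6.2) and (6.3),

$$\mathbb E_{\rm null}L_w^2=2\prod_{j\ \text{not far}}\Big(1+\frac{M\beta_j^2}{\pi_j(1-\pi_j)}\Big)^{n_j}\le2e^{2\Lambda}\le2e^{D/500},$$

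where the factor $2$ comes from the test point. After averaging over $w$, the $\chi^2$-divergence from the null is at most $2e^{D/500}/(2^D-1)$. The total variation distance is thus at most $2^{-D/4}\le\tau/4$.

Under the null, the test label is an independent fair coin. In the real experiment, every learner therefore errs on the test point with probability at least $(1-\tau)/2$. Consequently

$$R_{\mathcal H}\ge M(1-\tau)/2\ge(1-2\tau)\epsilon\ge(1-2^{-cd})\epsilon.\qquad∎$$

### 6.3 Proof of Theorem 2

A ReLU network with $W$ weights and $U$ units has VC dimension $O(WU)$ (Bartlett et al., 2019). Our class also contains all halfspaces, so $r\le d=O(r)$. Take $D=\lfloor r/3\rfloor$ and $\nu=\mathcal N(0,I_D)$, and set unused coordinates to zero. Let $\star$ be the origin and let $y_\star=1$.

Let each of $T,A_j,B_j$ be a slab $\{|\langle u,\cdot\rangle|\le b\}$ in its block. The direction $u$ is uniform on the sphere, and $b$ gives the prescribed measure. Write $w$ for the direction of $T$.

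**Realization by networks.** Four ReLUs form a trapezoid $\psi$ that equals $1$ on a slab and vanishes outside its $\eta$-neighborhood. The classifier $\mathbf 1[2\psi_{A_j}+\psi_{B_j}+\psi_T>3/2]$ uses 12 units. It differs from $h_j$ on a set whose mass tends to zero with $\eta$, uniformly in the directions. The target is approximated in the same way.

Near tasks use the target's network, and the other distance constraints in Section 6.1 are strict. So the networks form admissible instances for small $\eta$, and the law of the data converges in total variation as $\eta\to0$. It suffices to bound the Bayes risk for exact slabs.

**Two slab estimates.** Consider two slabs of measure $p$ whose directions have inner product $q$. Let $\kappa$ be the covariance of their indicators, and put $\phi(q)=(1-q^2)^{-1/2}$. Then

$$0\le\kappa\le p(1-p)q^2,\qquad\kappa\le p^2(\phi(q)-1).\tag{6.4}$$

The first bound follows from the Hermite expansion, since the indicator is even. For the second, condition on one projection. The other is Gaussian with variance $1-q^2$, so it lies in $[-b,b]$ with probability at most $\Pr(|\mathcal N(0,1)|\le b\phi(q))\le p\phi(q)$.

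For independent uniform directions, $q$ has density proportional to $(1-q^2)^{(D-3)/2}$. The ratio of beta functions below tends to $\sqrt2$, so for large $D$,

$$\mathbb Ee^{Dq^2/4}\le\mathbb E\phi(q)^{D/2}=\frac{\mathrm B(\frac12,\frac{D-2}4)}{\mathrm B(\frac12,\frac{D-1}2)}\le2.\tag{6.5}$$

**Conditioning on the labels.** Condition on all labels and on which examples are at $\star$. This information is independent of the directions, because the measures of the sets are fixed. Let $K_j$ count the positive examples of task $j$ away from $\star$, and define

$$G_j=K_j+16p_jk_j\ \ (j\text{ middle}),\qquad\Gamma=\sum_{\rm near}k_j+\sum_{\rm middle}G_j(s_j/p_j)^2.$$

Each is a sum of independent variables in $[0,9]$, so its variance is at most nine times its mean. Moreover, $\mathbb EG_j\le35n_j\epsilon p_j\le D/8$ and $\mathbb E\Gamma\le35\Lambda\le0.035D$. By Chebyshev's inequality, with probability at least $1-(8N+40)/D$,

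$$G_j\le D/2\ \text{ for all middle }j,\qquad\Gamma\le D/8.\tag{6.6}$$

Fix labels and a pattern of examples at $\star$ that satisfy (6.6).

**Second moment bound.** Let $L_w$ be the conditional density of the remaining features with respect to i.i.d. Gaussians, averaged over the directions of all $A_j,B_j$. Take two independent copies of all directions, and put $q=\langle w,w'\rangle$.

Fix a middle task and drop its index. Let $q_A,q_B$ be the inner products for its slabs, and let $\kappa_A,\kappa_B,\kappa_T$ be the three slab covariances. The two copies of $\mathbf 1_{B\cap T}$ have covariance $\kappa_B(\frac14+\kappa_T)+s^2\kappa_T$. Since $1-h=(1-\mathbf 1_A)(1-\mathbf 1_{B\cap T})$ and the blocks are independent, the two copies of $h$ have covariance

$$0\le\kappa_h\le\kappa_A+\kappa_B+s^2q^2.$$

A positive example contributes the factor $1+\kappa_h/\pi^2$ to the second moment, and a negative example contributes $1+\kappa_h/(1-\pi)^2$. Put $Y=\phi(q_A)\phi(q_B)e^{(s/p)^2q^2}$. By (6.2), (6.4) and $s\le p$,

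$$1+\frac{\kappa_h}{\pi^2}\le Y,\qquad1+\frac{\kappa_h}{(1-\pi)^2}\le e^{8(pq_A^2+pq_B^2+s^2q^2)}\le Y^{16p}.$$

So middle task $j$ contributes at most $Y^{G_j}$. A near task contributes $(1+4\kappa_T)^{k_j}\le e^{k_jq^2}$, and a far task contributes $1$. Averaging over the $q_A,q_B$ and using (6.5) and (6.6) gives

$$\mathbb E_{\rm Gauss}L_wL_{w'}\le4^Ne^{Dq^2/8}.\tag{6.7}$$

**Bounding the posterior overlap.** Put $\bar L=\mathbb E_wL_w$ and $Z=\mathbb E_{w,w'}L_wL_{w'}e^{Dq^2/8}$, with averages over the prior. Let $\mathbb E_{\rm post}$ average over two independent posterior draws of $w$. Jensen's inequality gives

$$\frac D8\,\mathbb E_{\rm post}q^2\le\log(Z/\bar L^2).$$

Now average over the features, whose density is $\bar L$. The quantity $\mathbb E\log\bar L$ is a KL divergence and so is nonnegative. By Jensen's inequality, (6.7) and (6.5),

$$\frac D8\,\mathbb E\,\mathbb E_{\rm post}q^2\le\mathbb E\log(Z/\bar L)\le\log\mathbb E_{\rm Gauss}Z\le\log(2\cdot4^N).$$

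Adding the probability that (6.6) fails gives, unconditionally, $\mathbb E\,\mathbb E_{\rm post}q^2\le52(N+1)/D$.

Finally, put $f_w=2\cdot\mathbf 1_T-1$. By (6.4), $\langle f_w,f_{w'}\rangle\le q^2$ in $L_2(\nu^{\otimes3})$. For every learner, Cauchy–Schwarz gives

$$\mathbb E\langle2\hat h-1,f_w\rangle\le\Big(\mathbb E\big\|\mathbb E[f_w\mid\text{data}]\big\|_2^2\Big)^{1/2}\le\sqrt{52(N+1)/D}.$$

Its risk is therefore at least $\frac M2\big(1-\sqrt{52(N+1)/D}\big)$. Letting $\tau\to0$ proves the theorem. ∎

### 6.4 Proof of Theorem 3

Put $C_1=4C_0$. In the next two lemmas, $(x_i,y_i)_{i\le m}$ are independent and $x_i\sim\mu$. The conditional laws of the labels are arbitrary and may depend on $i$.

**Lemma 2** *Let $a_1,\dots,a_m\ge0$ sum to one. Suppose the learner also has $m$ fresh unlabeled points from $\mu$, and classifiers $g_1,\dots,g_m$ independent of both samples. It can output $\hat h$ such that, for every $h\in\mathcal H$,*

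$$\mathbb E\,\mu(\hat h\ne h)\le\sum_ia_i\Pr(y_i\ne h(x_i))+C_1\Big(d\sum_ia_i^2\Pr(y_i\ne g_i(x_i))\Big)^{1/2}.$$

*Proof.* For $u\in\chi^m$ and $z\in\{0,1\}^m$, define

$$F_{u,z}(h)=\sum_ia_i\big(\mathbf 1[z_i\ne h(u_i)]-\mathbf 1[g_i(u_i)\ne h(u_i)]\big)=\sum_ia_i\big(z_i-g_i(u_i)\big)\big(1-2h(u_i)\big).$$

Let $\|\cdot\|$ be the supremum norm over $\mathcal H$, and let $\tilde z(u)$ minimize $\|F_{u,z}-F_{x,y}\|$ over $z$. The learner takes $u$ to be its unlabeled sample and draws an index $I$ with probabilities $a_i$. To classify a test point, it substitutes that point for $u_I$ and outputs coordinate $I$ of the resulting $\tilde z$.

For a test point drawn from $\mu$, the modified vector has law $\mu^{\otimes m}$ and is independent of $I$. Thus

$$\mathbb E\,\mu(\hat h\ne h)=\mathbb E\sum_ia_i\mathbf 1[\tilde z_i(u)\ne h(u_i)].$$

For the analysis only, give the $u_i$ labels $z_i^*$ so that $(u,z^*)$ is an independent copy of $(x,y)$. By the choice of $\tilde z$,

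$$\sum_ia_i\big(\mathbf 1[\tilde z_i\ne h(u_i)]-\mathbf 1[z_i^*\ne h(u_i)]\big)=F_{u,\tilde z}(h)-F_{u,z^*}(h)\le2\|F_{u,z^*}-F_{x,y}\|.$$

Condition on the $g_i$ and symmetrize by swapping $(x_i,y_i)$ with $(u_i,z_i^*)$ at random. Proposition 1, with $b_i=a_i(y_i-g_i(x_i))$, bounds the expectation of the right side by $4C_0\sqrt d\,\mathbb E\|b\|_2$. Jensen's inequality finishes the proof. ∎

**Lemma 3** *There is a learner $g$ such that $\mathbb E\,\mu(g\ne h)\le2\eta+16C_1^2d/m$ whenever $h\in\mathcal H$ and $\Pr(y_i\ne h(x_i))\le\eta$ for all $i$.*

*Proof.* Start with $g^{(0)}\equiv0$. Obtain $g^{(k+1)}$ from Lemma 2 with uniform weights and every $g_i=g^{(k)}$. This step uses $2^k$ fresh labeled examples and the features of another $2^k$. The errors $e_k=\mathbb E\,\mu(g^{(k)}\ne h)$ satisfy

$$e_{k+1}\le\eta+C_1\sqrt{d(\eta+e_k)2^{-k}}\le\tfrac54\eta+\tfrac14e_k+C_1^2d\,2^{-k}.$$

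By induction, $e_k\le2\eta+4C_1^2d\,2^{-k}$. Computing $g^{(k)}$ uses $2^{k+1}-2$ examples, so we can reach an index $k$ with $2^k>m/4$. ∎

Now take $C=1200C_1^4$ and discard the tasks with $\delta_j=0$. If $n_j\le2$, the quadratic term of task $j$ in (3.1) is at most its linear term, because $2\epsilon\le1\le d$. Hence $\Psi_d(\epsilon)\ge C$ implies one of the following two cases.

**Case 1: $\sum_{j:n_j\ge3}n_j^2\delta_j^2\ge Cd^2/3$.** Use only the tasks with $n_j\ge3$. From each, take three disjoint parts of size $m_j=\lfloor n_j/3\rfloor\ge n_j/5$. Apply Lemma 3 to the first part, with $h=h_j$ and $\eta=0$. This gives a pilot $g_j$ with

$$\mathbb E\,\mu(g_j\ne h_j)\le16C_1^2d/m_j .$$

Apply Lemma 2 to the second parts, with the third parts serving as unlabeled data. Give each example of task $j$ the pilot $g_j$ and the weight $m_j\delta_j/Z$, where $Z=\sum_jm_j^2\delta_j$. Put $S=\sum_jm_j^2\delta_j^2$, so that $S\ge Cd^2/75=16C_1^4d^2$. Since $\Delta_j=\epsilon-\delta_j$,

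$$\mathbb E\,\mu(\hat h\ne h_0)\le\epsilon-\frac SZ+\frac{4C_1^2d\sqrt S}{Z}\le\epsilon .$$

**Case 2: $\sum_jn_j\delta_j^2\ge Cd\epsilon/3$.** Pool all $m$ remaining examples, and order them so that their task gaps satisfy $\delta_{(1)}\ge\dots\ge\delta_{(m)}$. Every gap is at most $\epsilon$, so $m\ge Cd/(3\epsilon)$. Put $k=\lfloor m/3\rfloor\ge m/5$.

Apply Lemma 3 to the last $k$ examples, with $h=h_0$ and $\eta=\epsilon$. This gives a pilot $g$ with $\mathbb E\,\mu(g\ne h_0)\le3\epsilon$. Hence $\Pr(y_i\ne g(x_i))\le4\epsilon$ for $i\le k$.

Apply Lemma 2 to the first $k$ examples, with the next $k$ serving as unlabeled data. Use the pilot $g$ and the weights $\delta_{(i)}/Z$, where $Z=\sum_{i\le k}\delta_{(i)}$. By the ordering, $S=\sum_{i\le k}\delta_{(i)}^2\ge Cd\epsilon/15\ge4C_1^2d\epsilon$. Therefore

$$\mathbb E\,\mu(\hat h\ne h_0)\le\epsilon-\frac SZ+\frac{2C_1\sqrt{d\epsilon S}}{Z}\le\epsilon.\qquad∎$$

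Case 2 does not require the source labels to be deterministic or to come from $\mathcal H$. This gives the sample bound $O(d(\Delta+\gamma)/\gamma^2)$ quoted in Section 2.

### 6.5 Proof of Corollary 1

Put $u=d/(Nn)\le1$, so that $\gamma_*=u+\min\{\sqrt{\Delta u},\,u\sqrt N\}\le3/2$. For $\gamma=\lambda\gamma_*$,

$$\Psi_d(\Delta+\gamma)=\frac{\gamma^2}{u(\Delta+\gamma)}+\frac{\gamma^2}{Nu^2}.$$

The first term lies between $\xi/2$ and $\xi$, where $\xi=\min\{\gamma/u,\ \gamma^2/(u\Delta)\}$.

Suppose that $\lambda\ge1$. If the minimum in $\gamma_*$ is $u\sqrt N$, the second term is at least $\lambda^2$. Otherwise $\xi\ge\lambda$. In both cases $\Psi_d\ge\lambda/2$, and Theorem 3 gives the upper bound with $C'=2C$. If $\Delta+C'\gamma_*>1/2$, a random guess suffices.

Suppose that $\lambda\le1$. Then $\gamma\le2\lambda u\sqrt N$ and $\gamma\le2\lambda\max\{u,\sqrt{\Delta u}\}$, so $\Psi_d\le8\lambda$. Taking $c'=\min\{c/8,1/6\}$ ensures both $\Psi_d(\Delta+c'\gamma_*)\le c$ and $\Delta+c'\gamma_*\le1/2$. ∎
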